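# Characterization of the $p$-Generalized Normal Distribution on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\mathbb R^n$, $L_p$-spherical symmetry and marginal independence single out the $p$-generalized Normal distribution in every dimension $n\ge2$. We ask whether they still do so on $\mathbb Z^n$. For integer $p$, they do if and only if $n\ge 2^p$. For every real $p>0$, the same threshold is exact among unimodal distributions, those whose mass function does not increase with the norm. For non-integer $p$, we classify the unimodal solutions already for $n\ge2\lfloor p\rfloor+3$: the only exceptions form an explicit family with bounded support.

*Key words:* characterization, discrete generalized normal distribution, $L_p$-spherically symmetric distributions, Waring's problem

## 1 Introduction

A spherically symmetric distribution with independent coordinates is Gaussian [Kac(1939)]. [Sinz et al.(2009)] extended this to bounded $C^1$ densities of the form $g(\sum_i|x_i|^p)$ with bounded derivatives: if such a density is factorial, it is proportional to $\exp(-\beta\sum_i|x_i|^p)$. They also proposed testing independence by fitting the distribution of the norm. Their proof solves Cauchy's equation for $g$, and the values of $p$ and $n\ge2$ play no role in it.

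Many data are integer valued, and both hypotheses make sense for such data. We call a random vector $X\in\mathbb Z^n$ *$L_p$-spherically symmetric* if $P(X=x)=g(\sum_i|x_i|^p)$ for some $g$, and *unimodal* if $g$ can be chosen non-increasing. The *discrete $p$-generalized Normal distribution* is

$$P(X=x)=c_\beta^{\,n}\exp\Big(-\beta\sum_{i=1}^n|x_i|^p\Big),\qquad x\in\mathbb Z^n,\quad 0<\beta\le\infty,$$

where $\beta=\infty$ stands for the point mass at the origin. Is it the only factorial $L_p$-spherically symmetric distribution on $\mathbb Z^n$?

The answer now depends on $p$ and $n$. For example, $x_1^2+x_2^2+x_3^2$ determines how many of the $x_i$ are odd. A discrete Gaussian on $\mathbb Z^3$ therefore stays spherical and factorial when the odd values of each coordinate are reweighted.

We show that the critical dimension is exactly $2^p$. This holds with no further assumption for integer $p$ (Theorem 1), and under unimodality for every real $p>0$ (Theorem 2). If the support is unbounded, far fewer dimensions suffice: $O(p\log p)$ for integer $p\ge2$, and $2\lfloor p\rfloor+3$ for unimodal distributions with non-integer $p$ (Theorem 3). Theorem 4 gives lower bounds. It also shows that for typical non-integer $p$ the characterization fails in every dimension if unimodality is dropped.

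The case $p=1$ is the lack of memory of the geometric distribution. The closest earlier result we know is that of [Kátai and Phong(2021)], who solve an additive functional equation on sums of four squares. After taking logarithms, it covers $p=2$, $n=4$ for positive mass functions. Related characterizations for infinite sequences are given by [Diaconis and Freedman(1990)], but sums of any length are available there, so no critical dimension appears.

For non-integer $p$ we need signed sums of $p$-th powers to be dense. For $p>2$, [Poulias(2021)] proves this with $(\lfloor2p\rfloor+1)(\lfloor2p\rfloor+2)+1$ terms, for general real coefficients and with an asymptotic count. For coefficients $\pm1$ we obtain density with $2\lfloor p\rfloor+2$ terms, using a counting method of [Harrison(2025)]. This is what makes the bound in Theorem 3 linear.

## 2 Characterization

Throughout, $n\ge2$ and $\mathbb N_0=\{0,1,2,\dots\}$. We write $\sigma(x)=\sum_i x_i^p$ for vectors with entries in $\mathbb N_0$.

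An $L_p$-spherically symmetric distribution is invariant under permutations and sign changes. If it is factorial, then $P(X=x)=\prod_ih(|x_i|)$ for a single function $h$ on $\mathbb N_0$. Such a product is $L_p$-spherically symmetric if and only if

$$\sigma(x)=\sigma(y)\ \Rightarrow\ \prod_ih(x_i)=\prod_ih(y_i)\qquad(x,y\in\mathbb N_0^n),\tag{1}$$

and it is also unimodal if and only if

$$\sigma(x)\le\sigma(y)\ \Rightarrow\ \prod_ih(x_i)\ge\prod_ih(y_i)\qquad(x,y\in\mathbb N_0^n).\tag{2}$$

Let $S=\{k:h(k)>0\}$. If $0\in S$, shorter vectors may be padded with zeros, and we put $f(k)=\log(h(0)/h(k))$ for $k\in S$. The distribution is discrete $p$-generalized Normal if $S=\{0\}$, or if $S=\mathbb N_0$ and $f(k)=\beta k^p$. In the second case, summability of $h$ forces $\beta>0$.

Let $W_r=\sigma(\mathbb N_0^r)$. If $S=\mathbb N_0$ and (1) holds, then $F(\sigma(x))=\sum_if(x_i)$ defines a function on $W_n$, and

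$$F(m+y^p)=F(m)+f(y)\qquad(m\in W_{n-1},\ y\in\mathbb N_0).\tag{3}$$

For integer $p$, let $G(p)$ be the least $r$ such that $W_r$ contains all large integers. Let $G_1(p)$ be the least $r$ such that $W_r$ has natural density one. We use the following results.

- Every positive integer congruent to $1$ modulo $4$ is a sum of three squares (Legendre).
- $G(3)\le7$ [Linnik(1943)] and $G_1(3)=4$ [Davenport(1939a)].
- Every large integer not congruent to $0$ or $15$ modulo $16$ is a sum of $14$ fourth powers [Davenport(1939b)].
- $G(p)\le\lceil p(\log p+4.20032)\rceil$ [Brüdern and Wooley(2023), Theorem 1.1]. This bound is less than $2^p$ for $p\ge5$.

Together they show that, for every integer $p\ge2$,

$$\text{all large integers } m\equiv1 \pmod 4 \text{ belong to } W_{2^p-1}.\tag{4}$$

**Theorem 1** *Let $p$ be a positive integer. Every factorial $L_p$-spherically symmetric distribution on $\mathbb Z^n$ is discrete $p$-generalized Normal if and only if $n\ge2^p$.*

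**PROOF.** Let $n<2^p$. The vectors with $\sigma(x)\le n$ are exactly those in $\{0,1\}^n$, and on them $\sigma$ counts the ones. So every $h$ with $S=\{0,1\}$ satisfies (1), and the characterization fails.

Now let $n\ge2^p$, and suppose that $S$ contains some $a>0$. In the vector $(a,\dots,a)$, replace $2^p$ of the entries by $(2a,0,\dots,0)$. This preserves $\sigma$, so $0\in S$. Padding with zeros, the same replacement gives

$$h(2k)\,h(0)^{2^p-1}=h(k)^{2^p}\qquad\text{for all }k\in\mathbb N_0.\tag{5}$$

Hence $k\in S$ if and only if $2k\in S$. In particular, $S$ contains an odd number $b$ and all $2^jb$.

If $p=1$, then $h(k+l)h(0)=h(k)h(l)$. Since $S$ is unbounded, $h$ is positive and geometric, as required.

Let $p\ge2$, so that $n\ge4$, and fix $y\in\mathbb N_0$. Since $b^p$ is odd, there is an $i\in\{0,1,2,3\}$ with $ib^p-y^p\equiv1\pmod4$. For large $j$, (4) gives

$$(2^jb)^p+ib^p-y^p\in W_{n-1}.$$

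Consider the vector with one entry $2^jb$, with $i$ entries $b$, and with zeros elsewhere. It lies in $S^n$, and it has the same value of $\sigma$ as a vector with an entry $y$. By (1), $y\in S$. Thus $S=\mathbb N_0$.

Take a large $m\equiv1\pmod4$ and a positive even $y$. Adding $y^p$ or $2^p$ preserves the residue modulo $4$, so (3) and (4) can be applied repeatedly. Going from $m$ to $m+2^py^p$ in steps of either size, we obtain

$$2^pf(y)=F(m+2^py^p)-F(m)=y^pf(2).$$

By (5), $f(2k)=2^pf(k)$ for all $k$. Therefore $f(k)=k^pf(2)/2^p$ for all $k$. $\square$

We turn to unimodal distributions. Here $h$ is non-increasing, so $S$ is either $\mathbb N_0$ or an interval $\{0,\dots,m\}$. The bounded case can be solved in every dimension.

**Lemma 1** *Let $p>0$ and $S=\{0,\dots,m\}$ with $m\ge1$. Then (2) holds if and only if*

$$n<\Big(1+\frac1m\Big)^p\qquad\text{and}\qquad h(k+1)\,h(0)^{n-1}\le h(k)^n\quad(0\le k<m).$$

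**PROOF.** Assume (2). Comparing $(m+1,0,\dots,0)$ with $(m,\dots,m)$ shows that $nm^p<(m+1)^p$. Then $nk^p<(k+1)^p$ for all $k\le m$. Comparing $(k,\dots,k)$ with $(k+1,0,\dots,0)$ gives the second condition.

Conversely, assume both conditions. The second says that $f(k+1)\ge nf(k)$, so $f$ is non-negative and non-decreasing on $S$. Let $\sigma(x)\le\sigma(y)$. We may assume that $y\in S^n$. Then $\sigma(x)<(m+1)^p$, so $x\in S^n$ as well.

Cancel the entries common to $x$ and $y$. If nothing remains, the two products agree. Otherwise let $k+1$ be the largest remaining entry. It belongs to $y$, because $nk^p<(k+1)^p$. Summing over the remaining entries,

$$\sum f(x_i)\le nf(k)\le f(k+1)\le\sum f(y_i).\qquad\square$$

For unbounded support we use an approximate form of (3). Call $r$ *admissible* if there are signs $\varepsilon_1,\dots,\varepsilon_r\in\{\pm1\}$ such that the set

$$T=\Big\{\sum_{i=1}^r\varepsilon_ix_i^p:\ x\in\mathbb N_0^r\Big\}$$

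has the following property. For all $\ell,\eta>0$ there is a closed interval of length $\ell$ in which every closed subinterval of length $\eta$ meets $T$.

The next proof adapts the standard sequence argument of measurement theory [Krantz et al.(1971)].

**Lemma 2** *Let $r$ be admissible and $n\ge r+1$. If $S=\mathbb N_0$ and (2) holds, then $f(k)=f(1)k^p$ for all $k$.*

**PROOF.** Fix one representation of each $t\in T$, and put $\Phi(t)=\sum_i\varepsilon_if(x_i)$. For $t,t'\in T$, collecting terms by sign gives $u,v\in\mathbb N_0^r$ with

$$t-t'=\sigma(u)-\sigma(v),\qquad \Phi(t)-\Phi(t')=\sum_if(u_i)-\sum_if(v_i).$$

Applying (2) to $(u,0)$ and $(v,y)$ yields

$$t-t'\ge y^p\Rightarrow\Phi(t)-\Phi(t')\ge f(y),\qquad t-t'\le y^p\Rightarrow\Phi(t)-\Phi(t')\le f(y).\tag{6}$$

Let $y,z,a,b$ be positive integers with $ay^p<bz^p$. Choose $\eta>0$ with $a(y^p+\eta)\le b(z^p-\eta)$. Take an interval as in the definition of admissibility, with $\ell=a(y^p+\eta)+\eta$.

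This interval contains points $t_0<\dots<t_a$ of $T$ whose consecutive differences lie in $[y^p,y^p+\eta]$. By (6), $\Phi(t_a)-\Phi(t_0)\ge af(y)$.

We can also go from $t_0$ to $t_a$ within $T$ in steps of length at most $z^p$, all but the last having length at least $z^p-\eta$. This takes at most $b$ steps. Since $f(z)\ge0$, (6) gives $\Phi(t_a)-\Phi(t_0)\le bf(z)$.

Thus $af(y)\le bf(z)$. Letting $a/b$ increase to $z^p/y^p$ gives $f(y)/y^p\le f(z)/z^p$, and we may exchange $y$ and $z$. $\square$

The first construction in the next lemma uses finite differences, as in [Wright(1934)]; see [Treeby(2026)] for a related use with non-integer powers. In the second, the count for irrational $p$ is due to [Harrison(2025)] in a sharper form. We include a short derivation of the form we need.

**Lemma 3** *If $p>0$ is not an integer, then $2^{\lfloor p\rfloor}$ and $2\lfloor p\rfloor+2$ are admissible.*

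**PROOF.** Let $k=\lfloor p\rfloor$. The $k$-th difference

$$t_j=\sum_{A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}(j+|A|)^p$$

has $2^k$ terms, with signs independent of $j$. By the mean value theorem for finite differences,

$$t_j\sim p(p-1)\cdots(p-k+1)\,j^{p-k}\to\infty,\qquad t_{j+1}-t_j=O(j^{p-k-1})\to0.$$

Hence $2^k$ is admissible.

Now let $s=k+1$ and fix $0<\epsilon<s-p$. We claim that, for some $c>0$ and all large $N$,

$$\sigma\text{ takes at least }cN^{s-\epsilon}\text{ distinct values on }\{1,\dots,N\}^s.\tag{7}$$

*Rational $p$.* Write $p=a/b$ in lowest terms, so $b\ge2$. The numbers $d^{1/b}$, with $d$ a positive integer free of $b$-th powers, are linearly independent over $\mathbb Q$ [Besicovitch(1940)]. So are, therefore, the $p$-th powers of the squarefree integers. These integers have positive density, and (7) follows.

*Irrational $p$.* The sets $V_t=\{x\in(0,\infty)^s:\sum_ix_i^p=t\}$ form a definable family in the real exponential field, which is o-minimal [Wilkie(1996)]. By [Pila and Wilkie(2006), Theorem 1.9], there is a constant $C$, independent of $t$ and $N$, with the following property. At most $CN^\epsilon$ rational points of $V_t$ of height at most $N$ lie outside the connected semialgebraic subsets of $V_t$ of positive dimension. So (7) follows once we show that there are no such subsets.

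If there were one, $V_t$ would contain a non-constant arc whose coordinates are positive analytic algebraic functions of a real parameter $u$. Group together proportional coordinates, and merge any constant ones with $t$. Since all coefficients in $\sum_i x_i^p$ are positive, this gives a non-trivial linear relation among $y_0^p,\dots,y_m^p$. Here $y_0=1,y_1,\dots,y_m$ are pairwise non-proportional positive algebraic functions.

The field $K=\mathbb C(u,y_1,\dots,y_m)$ is closed under differentiation. Take a shortest non-trivial relation $\sum_jw_j=0$ with $w_j=a_jy_j^p$ and $a_j\in K\setminus\{0\}$. It has at least two terms, and

$$\frac{w_j'}{w_j}=\frac{a_j'}{a_j}+p\,\frac{y_j'}{y_j}\in K.$$

Differentiating gives the relation $\sum_j(w_j'/w_j)w_j=0$. By minimality, all the quotients $w_j'/w_j$ are equal. For two indices $j\ne l$ in the relation, the functions $a=a_j/a_l$ and $y=y_l/y_j$ thus satisfy $da/a=p\,dy/y$.

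The non-constant function $y$ has a zero on the compact Riemann surface of $K$. Taking residues there gives $\operatorname{ord}a=p\operatorname{ord}y$ with $\operatorname{ord}y\neq0$. This contradicts the irrationality of $p$, and (7) is proved.

The values counted in (7) lie in $[0,sN^p]$, and $s-\epsilon>p$. Hence there are $x,y\in\mathbb N_0^s$ for which $\delta=\sigma(x)-\sigma(y)$ is positive and arbitrarily small. Let $T$ be defined by $s$ plus signs and $s$ minus signs. It contains

$$\sigma(jx)-\sigma(jy)=(j\delta^{1/p})^p\qquad\text{for all }j\in\mathbb N_0.$$

As $\delta\to0$, the gaps between these points tend to zero uniformly on bounded intervals. So $T$ is dense in $[0,\infty)$, and $2s$ is admissible. $\square$

**Theorem 2** *Let $p>0$ be real. Every unimodal factorial $L_p$-spherically symmetric distribution on $\mathbb Z^n$ is discrete $p$-generalized Normal if and only if $n\ge2^p$.*

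**PROOF.** If $n<2^p$, Lemma 1 with $m=1$ gives counterexamples. Let $n\ge2^p$. For integer $p$, Theorem 1 applies. Otherwise, Lemma 1 leaves only $S=\{0\}$ and $S=\mathbb N_0$. Since $n>2^{\lfloor p\rfloor}$, Lemmas 2 and 3 settle the second case. $\square$

**Theorem 3** *Let $X$ be factorial and $L_p$-spherically symmetric on $\mathbb Z^n$, with unbounded support. Then $X$ is discrete $p$-generalized Normal in each of the following cases:*

*(a) $p$ is not an integer, $X$ is unimodal, and $n\ge2\lfloor p\rfloor+3$;*

*(b) $p$ is an integer and $n>G(p)$, which holds if $n>\lceil p(\log p+4.20032)\rceil$;*

*(c) $p$ is an integer, the mass function is positive everywhere, and $n>G_1(p)$.*

*Consequently, for $p$ and $n$ as in (a) or (b), the unimodal factorial $L_p$-spherically symmetric distributions are exactly the discrete $p$-generalized Normal distributions and those of Lemma 1.*

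**PROOF.** In case (a) we have $S=\mathbb N_0$, and Lemmas 2 and 3 apply.

In case (c), $W_{n-1}$ has density one. For each $y$, it therefore contains a run $m,m+1,\dots,m+y^p$ of consecutive integers. By (3),

$$f(y)=F(m+y^p)-F(m)=y^pf(1).$$

In case (b), fix $y$ and take $a\in S$ so large that $na^p-y^p\in W_{n-1}$. Applying (1) to $(a,\dots,a)$ shows that $y\in S$. Thus $S=\mathbb N_0$, and case (c) applies because $G_1(p)\le G(p)$. $\square$

**Theorem 4** *In each of the following cases there is a unimodal factorial $L_p$-spherically symmetric distribution on $\mathbb Z^n$ that has a positive mass function and is not discrete $p$-generalized Normal:*

*(a) $p$ is an integer, $p+1$ or $2p+1$ is prime, and $n\le p$;*

*(b) $p=2$ and $n\le3$; or $p=3$ and $n\le4$; or $p=2^j\ge4$ and $n<4p$;*

*(c) $p>4n^2$, with $p$ outside a set of Lebesgue measure zero.*

*If unimodality is not required, such a distribution exists for every $n$ when $p$ is a non-integer rational, and also for all $p$ outside a countable set.*

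**PROOF.** Suppose that distinct elements of $W_n$ differ by at least some $\delta>0$. Suppose also that $\varphi$ is a bounded non-constant function on $\mathbb N_0$ such that $\sum_{i=1}^n\varphi(x_i)$ depends only on $\sigma(x)$. If $\epsilon>0$ and $2n\epsilon\sup|\varphi|\le\delta$, then

$$h(k)\propto\exp(-k^p-\epsilon\varphi(k))\tag{8}$$

satisfies (2) and is not discrete $p$-generalized Normal.

For integer $p$ we can take $\delta=1$. An integer-valued $\varphi$ has the required property if $\varphi(k)\equiv k^p\pmod q$ for all $k$ and $n(\max\varphi-\min\varphi)<q$, for some modulus $q$.

- The $p$-th powers are congruent to $0$ or $1$ modulo a prime $q=p+1$, modulo $q=4$ for $p=2$, and modulo $q=4p$ for $p=2^j\ge4$.
- They are congruent to $0$ or $\pm1$ modulo a prime $q=2p+1$, and modulo $q=9$ for $p=3$.

This proves (a) and (b).

For (c), put $r=2n$. Unless $y$ is a permutation of $x$, the difference $\sigma(x)-\sigma(y)$ has the form

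$$L(p)=\sum_{j=1}^{m}c_jk_j^p,\qquad N=k_1>\dots>k_m\ge1,\quad 1\le m\le r,$$

with integers $0<|c_j|\le n$. For each $N$ there are $O(N^{r-1})$ such functions, and each has finitely many real zeros. It suffices to show that, for almost every $p$ in an interval $I=[\alpha,\alpha+1]$ with $\alpha\ge r^2$, only finitely many of them have $|L(p)|<1$. Indeed, for almost every such $p$ we then have $\inf_L|L(p)|>0$, and (8) works with any bounded non-constant $\varphi$.

We use an elementary estimate. Let $u$ be a real $C^1$ function with $|u'-\lambda u|\ge A>0$ on an interval, and let $\eta>0$ satisfy $0\le\lambda\eta\le1$. For points $p_2>p_1+\eta$ of that interval,

$$\big|e^{-\lambda(p_2-p_1)}u(p_2)-u(p_1)\big|=\int_{p_1}^{p_2}e^{-\lambda(t-p_1)}|u'(t)-\lambda u(t)|\,dt\ge\frac{A\eta}{e}.$$

So the set on which $|u|<A\eta/6$ has diameter at most $\eta$.

Put $L_1=L$ and $L_j=L_{j-1}'-(\log k_j)L_{j-1}$ for $2\le j\le m$. On $I$,

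$$|L_m(p)|=|c_1|N^p\prod_{j=2}^m\log\frac N{k_j}\ge N^{\alpha-r+1}.$$

Take $\eta=N^{-r-1/r}$, and apply the estimate successively to $L_{m-1},\dots,L_1$. Each step removes an interval of length at most $\eta$ from each remaining interval. Outside a subset of $I$ of measure at most $2^r\eta$, we obtain

$$|L(p)|\ge N^{\alpha-r+1}(\eta/6)^{r-1}\ge6^{1-r}N^{1/r}.$$

Since $\sum_NN^{r-1}N^{-r-1/r}<\infty$, the Borel–Cantelli lemma proves (c).

It remains to prove the last assertion. If $p$ avoids the countably many zeros of all the functions $L$, for all $n$, then $\sigma(x)$ determines $x$ up to permutation. Every $h$ then satisfies (1).

If $p$ is a non-integer rational, Besicovitch's theorem shows that $\sigma(x)$ determines the sum of those terms $x_i^p$ that are rational. Take $f(k)=2k^p$ when $k^p$ is rational, and $f(k)=k^p$ otherwise. This satisfies (1), and it is not a multiple of $k^p$ because $2^p$ is irrational. $\square$

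## 3 Discussion

On the lattice, the strength of the characterization is governed by the arithmetic of $p$-th powers. The exponential threshold $2^p$ is caused by distributions with bounded support. For positive mass functions and $p=1,2,3,4$, Theorems 1, 3(c) and 4(b) give the exact critical dimensions $2,4,5,16$. These values are unchanged if unimodality is assumed. Among positive unimodal distributions, $p=4$ thus needs $16$ dimensions, whereas $11$ suffice for every $p$ strictly between $4$ and $5$.

Even the plane carries arithmetic information. For integer $p\ge3$ and $n=2$, let $\varphi$ in (8) be the indicator of zero. The resulting zero-inflated distribution is $L_p$-spherically symmetric exactly when $x^p+y^p=z^p$ has no solution in positive integers. By Fermat's Last Theorem [Wiles(1995)], it is a counterexample for every such $p$.

Unimodality can be replaced by a regularity condition closer to that of [Sinz et al.(2009)]. If $g$ is positive and $\log g$ is Lipschitz with constant $C$, then $h(k)e^{-Ck^p}$ satisfies (2) after normalization. Such a factorial distribution is therefore discrete $p$-generalized Normal whenever $n\ge2^p$, or whenever $p$ is not an integer and $n\ge2\lfloor p\rfloor+3$.

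The results also determine when the radial independence test carries over to integer data. An $L_p$-spherically symmetric distribution on $\mathbb Z^n$ is determined by the distribution of its norm. Under the hypotheses of Theorem 1 or 2 with $n\ge2^p$, independence is therefore equivalent to the norm being distributed as under a discrete $p$-generalized Normal. For $n<2^p$ this equivalence fails, and a consistent radial test rejects some distributions whose coordinates are independent.

We have not found the exact critical dimension for positive unimodal distributions in general. For integer $p$ it is $O(p\log p)$, and it is at least $4p$ when $p\ge4$ is a power of two. For almost every $p$ it lies between $\sqrt p/2$ and $2\lfloor p\rfloor+3$. Without unimodality, Theorem 4 also leaves countably many irrational exponents undecided.
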